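\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{topsep=4pt,itemsep=2pt,parsep=0pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\avg}{\operatorname*{avg}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\title{A $3/4+\Omega(1/\sqrt d)$ Approximation for Matroid Edge Coverage\\
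in Sparse Graphs and Matching Unique-Games Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In matroid edge coverage, one chooses a matroid-independent set of vertices
that meets as much edge weight as possible. The standard approximation ratio
is $3/4$. Rezazadeh recently showed that a semidefinite lift with pair
variables cannot certify a larger constant, even on disjoint four-cycles. We
prove that sparse graphs nevertheless admit a better ratio. Suppose that the
edges can be oriented with out-degree at most $d$. This holds for graphs of
maximum degree $d$, and for planar graphs with $d=3$. For arbitrary
nonnegative weights and any matroid given by an independence oracle, we obtain
the ratio $3/4+c/\sqrt d$ in randomized polynomial time, where $c>0$ is
absolute. The algorithm is a second-order local search with a barrier built
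from Gaussian perturbations. Its analysis uses a comparison inequality for
maximum-weight bases under Gaussian weights. Given the NP-hardness of Unique
Games, the order $1/\sqrt d$ is optimal: the ratio $3/4+C/\sqrt d$ is
unattainable in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even
for unweighted graphs of maximum degree $d$ and rational linear matroids. The
leading constant is not determined.
\end{abstract}

\section{Introduction and scope}
The input is an edge-weighted graph and a matroid on its vertices. A vertex set
$S$ earns the weight $f(S)$ of the edges that it meets, and $\OPT$ is the
largest value of an independent set. A linear program followed by pipage
rounding earns $\frac34\OPT$ for every matroid~\cite{AS04,CCPV11,HS23}. Under a
cardinality constraint, semidefinite programming raises the ratio to
$0.92$~\cite{Man19}.

Rezazadeh~\cite{Rez26} studied whether pair information also helps for general
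matroids. He showed that the improvement available from a conditional
semidefinite lift is inversely proportional to the rank of the supplied
covariance matrix. His tight examples consist of $m$ disjoint four-cycles,
with lifted value $4m$ and $\OPT=3m+1$. Thus the lift is already at its worst
on graphs of degree two.

These examples raise the question whether a matroid can really cancel the
benefit of a sparse graph, or whether only the relaxation fails to see it. We
show that the benefit survives every matroid, and we identify its order of
magnitude.

\subsection{The guarantee and its limit}
Call a graph \emph{$d$-sparse} if its edges can be oriented so that every
out-degree is at most $d$. Graphs of maximum degree, degeneracy, or arboricity
at most $d$ have this property. Theorem~\ref{thm:main} gives a randomized
polynomial-time algorithm that, for every matroid and every weighted $d$-sparse
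graph, finds a basis $S$ with
\begin{equation}\label{eq:intro}
 f(S)\ge\Bigl(\frac34+\frac{c}{\sqrt d}\Bigr)\OPT .
\end{equation}
The constant $c$ and the exponent of the running time do not depend on $d$. In
particular, $3/4$ is exceeded by a constant on planar graphs and on each proper
minor-closed class of graphs.

Theorem~\ref{thm:hard} shows that $c$ cannot be replaced by a large constant
$C$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This result assumes the
NP-hardness of Unique Games, which Khot conjectured~\cite{Kho02} and for which
a proof was released in 2026~\cite{UG26}. Under these assumptions, the best
ratio at maximum degree $d$ is $3/4+\Theta(1/\sqrt d)$.

By the four-cycle examples, \eqref{eq:intro} is false if $\OPT$ is replaced by
the lifted value. The proof must therefore use an actual optimal basis. In the
critical case, this basis contains exactly one endpoint of almost every edge,
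whereas the algorithm holds a fractional point close to $\frac12\one$. We
perturb the point by Gaussian noise and project it back to the base polytope.
The average derivative of the projection is a graph Laplacian, and its edges
describe the exchanges that are cheap to make. The optimal basis forces many of
these exchanges to leave the neighborhoods of the coverage graph. They can then
be combined into a direction whose curvature has order $1/\sqrt d$.
Consequently, a search that uses second derivatives cannot stop before it has
gained that much.

\subsection{Relation to established methods}
The closest work is~\cite{Rez26}, which motivates the question, and its
companion~\cite{Rez26b}, which obtains stronger guarantees from spectral
properties of the instance. Sellier~\cite{Sel23} gives an approximation scheme
whose running time is exponential in the matroid rank. Austrin and
Stankovi\'c~\cite{AuS19} prove Unique-Games hardness near $0.929$ for a
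cardinality constraint. We know of no earlier improvement on $3/4$ that holds
for all matroids and every fixed degree bound.

The dependence on degree has been studied without a matroid for
Max-Cut~\cite{FKL02,BGH26} and for constraint satisfaction~\cite{BMO15}.
Vectors with value $1$ at a vertex and magnitude about $1/\sqrt d$ at its
neighbors are standard in that setting; see~\cite{CKL21}. The difficulty here
is that a matroid need not permit movement along those vectors.

Several other ingredients are established. Lemma~\ref{lem:compare} is an
interpolation argument of Slepian type, closely related to the supermodular
ordering of Gaussian vectors~\cite{Mul01}. Random perturbations serve as
regularizers in online learning~\cite{ALST14}, and ascent along Hessian
eigenvectors appears in~\cite{NP06,Sub21}. The lower bound uses the test and
decoding of Khot, Kindler, Mossel, and O'Donnell~\cite{KKMO07}, followed by
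edge sampling as in Trevisan~\cite{Tre01}.

Section~\ref{sec:defs} fixes notation, and Section~\ref{sec:compare} proves the
comparison inequality. Section~\ref{sec:main} presents the algorithm and its
analysis. Section~\ref{sec:hard} proves the lower bound.
Section~\ref{sec:time} treats accuracy and running time.

\section{Definitions and a concave lower bound}\label{sec:defs}
We use two continuous objectives. One can be rounded without loss, and the
other can be maximized efficiently.

\subsection{Matroids and coverage}
Let $M$ be a matroid on a set $V$ of size $n$, given by an independence oracle.
Write $\rho$ for its rank function and $B(M)$ for its base polytope. Every edge
of $B(M)$ is parallel to some $e_u-e_v$, and greedy maximizes linear functions
over it. See~\cite{Sch03} for these and other standard matroid facts.

Let $G=(V,H)$ be a simple graph with nonnegative rational weights $w_{uv}$ of
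total weight $W$. Let $A$ be its weighted adjacency matrix, and let
$w_v=\sum_uA_{uv}$. The multilinear extension of $f$ is
\[
 F(z)=\sum_{uv\in H}w_{uv}(z_u+z_v-z_uz_v)=\sum_vw_vz_v-\tfrac12z^\top Az .
\]
We use the following rounding result without proof.

\begin{lemma}[Rounding \cite{CCPV11}; see also {\cite[Lemma 3.1]{Rez26}}]
\label{lem:round}
Given a rational $z\in B(M)$, one can find in deterministic polynomial time a
basis $S$ with $f(S)\ge F(z)$.
\end{lemma}

\subsection{The concave objective}
Put $s_{uv}(z)=z_u+z_v$ and
\[
 Q(z)=\sum_{e\in H}w_e\bigl(s_e(z)-\tfrac14s_e(z)^2\bigr),\qquad
 Q^\star=\max_{B(M)}Q .
\]
The function $Q$ is concave. Let $H[O]$ denote the edges with both ends in $O$.
Edge by edge, one checks that
\begin{equation}\label{eq:FQ}
 F(z)-Q(z)=\tfrac14\sum_{uv\in H}w_{uv}(z_u-z_v)^2,\qquad
 Q(\one_O)=\tfrac34f(O)+\tfrac14w(H[O]).
\end{equation}
Thus rounding a maximizer of $Q$ gives the ratio $3/4$. For $x,y\in B(M)$,
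expanding the inequality $Q((x+y)/2)\le Q^\star$ gives
\begin{equation}\label{eq:stable}
 \sum_{e}w_e\bigl(s_e(x)-s_e(y)\bigr)^2
 \le8\bigl(Q^\star-Q(x)\bigr)+8\bigl(Q^\star-Q(y)\bigr).
\end{equation}

A point $x\in B(M)$ is an \emph{$\eta$-maximizer} of $Q$ if
$\nabla Q(x)\cdot(y-x)\le\eta$ for all $y\in B(M)$. It then satisfies
$Q(x)\ge Q^\star-\eta$. The conditional gradient method finds such a point with
a number of greedy calls polynomial in $n$ and $W/\eta$~\cite{Jag13}.

All constants in $O(\cdot)$ notation are absolute.

\section{Gaussian weights on a matroid}\label{sec:compare}
The next lemma is the link between random perturbations and an unknown optimal
basis. Its hypothesis involves only pairs of elements, although its conclusion
concerns a maximum over all bases.

\begin{lemma}[Comparison]\label{lem:compare}
Let $m,o\in B(M)$, and put $N(h)=\max_{y\in B(M)}h\cdot(2y-m-o)$. Let $h$ be a
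centered Gaussian vector in $\R^V$. Suppose that $\psi\in\R^V$ satisfies
$(\psi_u-\psi_v)^2\le\E(h_u-h_v)^2$ for all $u,v$. Then, for every fixed
$r\in\R^V$,
\[
 \E N(r+h)\ge\sqrt{2/\pi}\;|\psi\cdot(o-m)| .
\]
\end{lemma}
\begin{proof}
The set function $\sigma(S)=2\rho(S)-m(S)-o(S)$ is submodular and vanishes at
$\varnothing$ and $V$. The greedy algorithm gives
$N(a)=\int_\R\sigma(\{v:a_v\ge t\})\,dt$. Hence $N$ is unchanged by adding a
multiple of $\one$, and $N(a\vee a')+N(a\wedge a')\le N(a)+N(a')$. Let
$\widetilde N$ be the convolution of $N$ with a narrow Gaussian density. Its
Hessian is bounded, has zero row sums, and has nonpositive off-diagonal
entries.

Take an independent standard Gaussian scalar $\zeta$, and put
$h_t=r+\sqrt t\,h+\sqrt{1-t}\,\zeta\psi$. Gaussian integration by parts and the
zero row sums give
\[
 \frac{d}{dt}\E\widetilde N(h_t)
 =\frac12\sum_{u<v}\E\bigl[-\partial_{uv}\widetilde N(h_t)\bigr]
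   \bigl(\E(h_u-h_v)^2-(\psi_u-\psi_v)^2\bigr)\ge0 .
\]
Since $N$ is Lipschitz, we may remove the smoothing and conclude that
$\E N(r+h)\ge\E N(r+\zeta\psi)$. The choices $y=o$ and $y=m$ show that
$N(a)\ge|a\cdot(o-m)|$. Finally, $\E|\alpha+\zeta\beta|\ge\sqrt{2/\pi}\,|\beta|$
for all real $\alpha,\beta$.
\end{proof}

\section{The sparse-graph theorem}\label{sec:main}
We state the guarantee, prove it for a normalized class of instances, and then
reduce the general problem to that class.

\begin{theorem}[Approximation in sparse graphs]\label{thm:main}
There are an absolute constant $c>0$ and a randomized polynomial-time algorithm
with the following property. Given a $d$-sparse graph, $d\ge1$, with
nonnegative rational weights, and an independence oracle for a matroid on its
vertices, the algorithm returns with probability at least $2/3$ a basis $S$
such that
\[
 f(S)\ge\Bigl(\frac34+\frac c{\sqrt d}\Bigr)\OPT .
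\]
\end{theorem}

The least valid $d$ can be computed by network flow, so we assume that $d$ is
known and $d\le n$. In a normalized instance, exchanges occur only between
vertices of comparable weighted degree.

\begin{definition}
An instance is \emph{graded} if $W=1$ and it comes with positive numbers $p_v$
such that $w_v\le p_v\le8w_v$ and $M$ is the direct sum of its restrictions to
the level sets of $p$. These level sets are called \emph{classes}.
\end{definition}

Let $\eps\in(0,1)$ be a sufficiently small absolute constant. No implied
constant below depends on it. Set
\begin{equation}\label{eq:params}
 \kappa=\frac{10^{-6}}{\sqrt d},\qquad \delta=\eps^2\kappa,\qquad
 \tau=\kappa\delta^2,\qquad \ell=\lceil1/\kappa\rceil .
\end{equation}

\begin{proposition}[Graded instances]\label{prop:graded}
On a graded $d$-sparse instance, Algorithm 1 below runs in time polynomial in
the input length and $1/\min_vp_v$. If some basis covers weight at least
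$1-\delta$, then with probability at least $2/3$ the output covers weight at
least $3/4+\delta$.
\end{proposition}

\subsection{The barrier and the algorithm}
Fix a graded instance. Write $\ip yz=\sum_vp_vy_vz_v$ and $\|y\|^2=\ip yy$. A
dot continues to denote the unweighted product. We have $\sum_vp_v\le16$ and
\begin{equation}\label{eq:bounded}
 |y^\top Ay|\le\|y\|^2,\qquad \sum_ew_es_e(y)^2\le2\|y\|^2 .
\end{equation}
Let $\Pi$ be the Euclidean projection onto $B(M)$, and let $R(y)=y-\Pi(y)$.
Both maps act separately on each class. Thus $\Pi$ is also the projection for
the weighted norm, and $R$ is $1$-Lipschitz in that norm.

We choose noise that is correlated at vertices with common neighbors. Give
$V\times[0,\infty)$ the product of counting measure and Lebesgue measure, and
put
\[
 S_u=\{(v,t):0\le t<A_{uv}\}.
\]
Then $|S_u|=w_u$. Let $g$ be a centered Gaussian vector, independent across
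classes, such that within a class
\begin{equation}\label{eq:cov}
 \E g_ug_{u'}=\one[u=u']+\frac{|S_u\cap S_{u'}|}{p_u}.
\end{equation}
This covariance is the identity plus a Gram matrix, and $\E\|g\|^2\le32$.
Define
\[
 \varphi(\theta)=\tfrac12\E\|R(\theta+\eps g)\|^2,\qquad
 \Phi(z)=\max_{\theta\in\R^V}
   \Bigl(\varphi(\theta)-\frac{\|\theta-z\|^2}{2(1-\tau)}\Bigr).
\]
The function $\Phi$ is our barrier. It is small on $B(M)$ and grows rapidly
outside, and a Laplacian controls its curvature. Gradients and Hessians of
$\varphi$ and $\Phi$ refer to the weighted inner product.

\begin{lemma}[Barrier identities]\label{lem:barrier}
For each $z$, the maximizer $\theta$ is unique. Put
\[
 X=\Pi(\theta+\eps g),\quad \mathcal R=R(\theta+\eps g),\quad
 m=\E X,\quad r=\E\mathcal R,\quad K=\E\,DR(\theta+\eps g),\quad L=I-K .
\]
\begin{enumerate}[label=(\alph*)]
\item The matrix $K$ is symmetric, stochastic, and block diagonal over the
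classes, and $0\preceq K\preceq I$.
\item We have $m\in B(M)$, $\nabla\Phi(z)=r$, $z-m=\tau r$, and
$\Phi(z)\ge\|z-m\|^2/(2\tau)$. If $z\in B(M)$, then $\Phi(z)\le16\eps^2$.
\item For $y$ in the range of $L$, put $\cE(y)=\ip y{L^+y}$, where $L^+$ is the
pseudoinverse. Then $\nabla^2\Phi(z)\succeq0$ and
$\|y\|^2+\ip y{\nabla^2\Phi(z)y}\le\cE(y)$.
\item We have $\E\ip{\mathcal R}{X-m}\le8\eps^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The map $\Pi$ is piecewise affine. Almost everywhere, its derivative is the
orthogonal projection onto the direction space of a face of $B(M)$. That space
is spanned by vectors $e_u-e_v$ with $u,v$ in a common class. Therefore $DR$
averages the coordinates over the parts of some partition that refines the
classes. Taking expectations proves (a).

At $\theta$ we have $\nabla\varphi=r$ and $\nabla^2\varphi=K\preceq I$. The
function defining $\Phi$ is thus strongly concave in $\theta$, and its
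maximizer satisfies
\begin{equation}\label{eq:fixed}
 \theta=z+(1-\tau)r .
\end{equation}
This gives $\nabla\Phi(z)=r$. Since $m=\theta-r$, it also gives $z-m=\tau r$.
By Jensen's inequality,
$\Phi(z)=\varphi(\theta)-\frac{1-\tau}2\|r\|^2\ge\frac\tau2\|r\|^2$. If
$z\in B(M)$, then
$\varphi(\theta)\le\frac12\E\|\theta+\eps g-z\|^2\le\frac12\|\theta-z\|^2+16\eps^2$.
This proves (b).

Differentiating \eqref{eq:fixed} gives
\begin{equation}\label{eq:hess}
 \nabla^2\Phi(z)=K\bigl(I-(1-\tau)K\bigr)^{-1}.
\end{equation}
For $0\le\lambda<1$ we have $1+\lambda/(1-(1-\tau)\lambda)\le1/(1-\lambda)$,
which proves (c). Since $X-m$ has mean zero,
\[
 \E\ip{\mathcal R}{X-m}=\E\ip{\eps g-(X-m)}{X-m}\le\tfrac14\eps^2\E\|g\|^2 .
\]
This proves (d).
\end{proof}

The search maintains $\ell$ points $z_1,\dots,z_\ell\in\R^V$. Tuples carry the
norm $(\avg_i\|z_i\|^2)^{1/2}$. Put
\[
 x=\avg_iz_i,\qquad
 \Gamma=-\tfrac12\avg_i\,(z_i-x)^\top A(z_i-x),\qquad
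 T=\avg_i\bigl(\tfrac12\|z_i-x\|^2+\Phi(z_i)\bigr).
\]
The term $\Gamma$ is the gain from the covariance of the tuple, since
$\avg_iF(z_i)=F(x)+\Gamma$. The objective of the search is
\[
 J(z_1,\dots,z_\ell)=\kappa^{-1}\bigl(Q(x)+\tfrac12\Gamma\bigr)-T .
\]

\medskip
\noindent\fbox{\begin{minipage}{0.95\linewidth}
\textbf{Algorithm 1: second-order search with a Gaussian barrier}
\begin{enumerate}[leftmargin=1.7em]
\item Compute a $\delta$-maximizer $x^\star$ of $Q$.
\item Find a tuple at which $J\ge J(x^\star,\dots,x^\star)$,
$\|\nabla J\|\le\eps^2$, and $\nabla^2J\preceq I$.
\item For each $i$, compute a rational point of $B(M)$ within distance $\delta$
of $\Pi(z_i)$. Round these points and $x^\star$ by Lemma~\ref{lem:round}, and
return the best basis.
\end{enumerate}
\end{minipage}}
\medskip

Section~\ref{sec:time} implements Step 2. In the next three subsections, we
assume that this step has succeeded, that a basis $O$ has $f(O)\ge1-\delta$,
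and that the output has value less than $3/4+\delta$. We derive a
contradiction.

\subsection{Consequences of a small output}
Write $o=\one_O$ and $\chi=2o-\one$. Call an edge $uv$ \emph{bad} if
$\chi_u=\chi_v$, and let $b$ be the weight of the bad edges. The following
lemma extracts all that we need from the search.

\begin{lemma}\label{lem:stuck}
We have $b=O(\delta)$. For some $i$, the objects that Lemma~\ref{lem:barrier}
associates with $z_i$ satisfy
\begin{gather}
 \|m-\tfrac12\one\|^2=O(\eps^2),\qquad
 \E\ip{\mathcal R}{X-o}=O(\eps^2),\label{eq:first}\\
 -y^\top Ay\le12\kappa\,\cE(y)\quad\text{for all $y$ in the range of $L$}.
 \label{eq:second}
\end{gather}
\end{lemma}
\begin{proof}
Since $x^\star$ was rounded, $Q^\star\le F(x^\star)+\delta<3/4+2\delta$. By
\eqref{eq:FQ}, $Q(o)\ge\frac34(1-\delta)+\frac14w(H[O])$. Hence $b=O(\delta)$,
and each of $Q^\star$, $Q(o)$, and $Q(x^\star)$ is $3/4\pm O(\delta)$.

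Let $m_i,r_i$ correspond to $z_i$, and put $\mu^2=\avg_i\|z_i-m_i\|^2$. By
\eqref{eq:bounded} and Lemma~\ref{lem:barrier}(b), every tuple satisfies
\begin{equation}\label{eq:coercive}
 J\le\frac{O(1+\mu^2)}{\kappa}-\frac{\mu^2}{2\kappa\delta^2}.
\end{equation}
The initial value of $J$ is at least $-16\eps^2$, so $\mu=O(\delta)$. Replacing
each $z_i$ by $m_i$, or by the point used in Step 3, therefore changes
$Q(x)$, $F(x)$, and $\avg_iF(z_i)$ by $O(\delta)$.

Put $U=Q(x)-3/4$ and $D=F(x)-Q(x)\ge0$. The bound on $Q^\star$, the bound on
the output, and the initial value of $J$ give, respectively,
\[
 U\le O(\delta),\qquad U+D+\Gamma\le O(\delta),\qquad
 U+\tfrac12\Gamma-\kappa T\ge-O(\delta).
\]
The last two inequalities imply $U-D-2\kappa T\ge-O(\delta)$. It follows that
$|U|$, $D$, $\kappa T$, and $|\Gamma|$ are all $O(\delta)$. In particular,
$T=O(\eps^2)$.

Apply \eqref{eq:stable} to $o$ and $\bar x=\avg_im_i$. Since $s_e(o)=1$ unless
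$e$ is bad, we get $\sum_ew_e(s_e(\bar x)-1)^2=O(\delta)$. Together with
$F(\bar x)-Q(\bar x)=O(\delta)$, this gives
\[
 \sum_vw_v(\bar x_v-\tfrac12)^2
 =\tfrac12\sum_{uv\in H}w_{uv}
   \bigl((\bar x_u+\bar x_v-1)^2+(\bar x_u-\bar x_v)^2\bigr)=O(\delta).
\]
The bounds on $T$ and $\mu$ now yield $\avg_i\|m_i-\frac12\one\|^2=O(\eps^2)$.

Next, differentiate $J$ in the direction $(o-z_i)_i$, which has norm $O(1)$.
The gradient condition gives
\[
 \kappa^{-1}\bigl(\nabla Q(x)\cdot(o-x)-\Gamma\bigr)
 +\avg_i\|z_i-x\|^2+\avg_i\ip{r_i}{z_i-o}\le O(\eps^2).
\]
By concavity, $\nabla Q(x)\cdot(o-x)\ge Q(o)-Q(x)\ge-O(\delta)$. Since
$z_i=m_i+\tau r_i$, we obtain $\avg_i\ip{r_i}{m_i-o}\le O(\eps^2)$. For each
index,
\[
 0\le\E\ip{\mathcal R}{X-o}\le8\eps^2+\ip r{m-o}.
\]
The left inequality holds because $X$ maximizes $\ip{\mathcal R}{\cdot}$ over
$B(M)$, and the right one is Lemma~\ref{lem:barrier}(d). The two quantities in
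\eqref{eq:first} are thus nonnegative and have averages $O(\eps^2)$. Some index
$i$ satisfies both bounds.

Finally, move only $z_i$, in a direction $y$. Multiply the Hessian condition by
$\ell$ and use \eqref{eq:bounded}. The result is
\[
 -\frac{1-1/\ell}{2\kappa}\,y^\top Ay
 \le\frac{\|y\|^2}{\kappa\ell}+2\|y\|^2+\ip y{\nabla^2\Phi(z_i)y}.
\]
For $y$ in the range of $L$, the right side is at most $3\cE(y)$ by
Lemma~\ref{lem:barrier}(c). Since $\ell\ge2$, this proves \eqref{eq:second}.
\end{proof}

\subsection{Exchanges leave neighborhoods}
Fix the index supplied by Lemma~\ref{lem:stuck}. We regard row $u$ of $K$ as
the distribution of an exchange partner $u'$ of $u$. For an edge $uv$, draw
$u'$ and $v'$ independently, and define
\[
 \Theta=\sum_{uv\in H}\E\,\bigl|A_{uv}-A_{u'v}-A_{uv'}+A_{u'v'}\bigr| .
\]
This quantity measures how strongly two exchanges interact through the
objective. It vanishes if partners always have identical neighborhoods, as do
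the paired vertices in the four-cycles of~\cite{Rez26}. The basis $O$ rules out
that situation.

\begin{lemma}\label{lem:escape}
We have $\Theta\ge0.003$.
\end{lemma}
\begin{proof}
\emph{The linear part of the residual.}
Put $N(h)=\max_{y\in B(M)}\ip h{2y-m-o}$. This function is convex and
$8$-Lipschitz. It is the sum, over classes, of the functions in
Lemma~\ref{lem:compare} multiplied by the class weights. By
Lemma~\ref{lem:barrier}(d) and \eqref{eq:first},
\[
 \E N(\mathcal R)=\E\ip{\mathcal R}{X-m}+\E\ip{\mathcal R}{X-o}=O(\eps^2).
\]
As a function of $g$, the vector $\mathcal R$ has Hermite components $r$ in
degree zero and $\eps Kg$ in degree one. The latter follows from Gaussian
integration by parts. Since $R$ is $1$-Lipschitz,
$\E\|\mathcal R-r\|^2\le32\eps^2$.

Apply the Ornstein--Uhlenbeck operator with correlation $\sqrt\eps$ to
$\mathcal R$. This operator multiplies degree $k$ by $\eps^{k/2}$, and by
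Jensen's inequality it does not increase $\E N$. Afterward, the degrees $k\ge2$
together have $L^2$ norm $O(\eps^2)$. Hence
\begin{equation}\label{eq:width}
 \E N\bigl(r+\eps^{3/2}Kg\bigr)=O(\eps^2).
\end{equation}

\emph{A Lipschitz test vector.}
Define $a_u=\sum_{u'}K_{uu'}\one_{S_{u'}}$, so that
$a_u(v,t)=\Pr[A_{u'v}>t]$. Then $0\le a_u\le1$ and $\int a_u\le p_u$. Set
\[
 \psi_u=-\frac1{p_u}\sum_v\chi_v\int_0^\infty a_u(v,t)^2\,dt .
\]
We have $|\psi_u|\le1$. For $u,\tilde u$ in one class, Cauchy--Schwarz and
\eqref{eq:cov} give
\[
 (\psi_u-\psi_{\tilde u})^2\le\frac4{p_u}\int(a_u-a_{\tilde u})^2
 \le4\,\E\bigl((Kg)_u-(Kg)_{\tilde u}\bigr)^2 .
\]
Apply Lemma~\ref{lem:compare} in each class, with the Gaussian vector
$\eps^{3/2}Kg$ and the test vector $\eps^{3/2}\psi/2$. By \eqref{eq:width},
$|\ip\psi{o-m}|=O(\sqrt\eps)$. Since $\chi=2(o-m)+2(m-\frac12\one)$,
\eqref{eq:first} yields
\begin{equation}\label{eq:balanced}
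 |\ip\psi\chi|=O(\sqrt\eps).
\end{equation}

\emph{Mass inside the neighborhoods.}
Split the total $\sum_{u,v}\int a_u(v,t)^2\,dt$ in two ways. Write it as
$I_{\rm in}+I_{\rm out}$, according to whether $(v,t)\in S_u$. Also write it as
$I_{=}+I_{\ne}$, according to whether $\chi_u=\chi_v$. Then
$I_{\ne}-I_{=}=\ip\psi\chi$. The part common to $I_{\rm in}$ and $I_=$ comes
from bad edges and is at most $2b$. By \eqref{eq:balanced},
\[
 I_{\rm in}\le I_{\ne}+2b\le I_=+2b+O(\sqrt\eps)
 \le I_{\rm out}+4b+O(\sqrt\eps).
\]

To bound $I_{\rm out}$, fix $(v,t)$ and let $P=\{u:(v,t)\in S_u\}$. For
$u\notin P$, we have $a_u(v,t)=((K-\frac12I)\one_P)_u$. The matrix
$K-\frac12I$ has operator norm at most $1/2$, so
$\sum_{u\notin P}a_u(v,t)^2\le|P|/4$. Integrating over $(v,t)$ gives
$I_{\rm out}\le\frac14\sum_uw_u=\frac12$. For sufficiently small $\eps$, we
conclude that $I_{\rm in}\le0.55$.

\emph{The two endpoints of an edge.}
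For each ordered adjacent pair $(u,v)$, let $t_{uv}$ be the length of
$\{t\in[0,A_{uv}):a_u(v,t)>0.9\}$. The sum of these lengths is at most
$0.55/0.81<0.7$. The function $a_u(v,\cdot)$ is nonincreasing and
right-continuous. Thus $t_{uv}<A_{uv}$ implies
$\Pr[A_{u'v}\le t_{uv}]\ge0.1$.

Suppose that $t_{uv}+t_{vu}<A_{uv}$. With probability at least $0.01$, both
$A_{u'v}\le t_{uv}$ and $A_{uv'}\le t_{vu}$ hold. Because $A_{u'v'}\ge0$, the
edge contributes at least $0.01(A_{uv}-t_{uv}-t_{vu})$ to $\Theta$. This lower
bound is trivial for all other edges. Summing gives $\Theta\ge0.01(1-0.7)$.
\end{proof}

\subsection{An improving direction}
We now combine one exchange at a vertex with smaller exchanges at its
neighbors. The smaller exchanges could interact harmfully with one another.
Sorting them by the sides of the cut $(O,V\setminus O)$ confines that loss to
bad edges. This is the only step that uses sparsity.

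\begin{lemma}\label{lem:curvature}
We have $2\Theta/\sqrt d\le8b+3840\kappa$.
\end{lemma}
\begin{proof}
Fix an orientation with out-degree at most $d$. Let $P_u$ be the set of
in-neighbors of $u$, so that each vertex belongs to at most $d$ of these sets.

Take an ordered pair $(u,u')$ with $K_{uu'}>0$. Put $Z=e_u-e_{u'}$ and $h=AZ$.
Consider the vectors
\[
 d^{-1/2}K_{vv'}\operatorname{sign}(h_v-h_{v'})\,(e_v-e_{v'}),
 \qquad v\in P_u,\ v'\in V .
\]
Each nonzero vector in this list is a positive multiple of some $e_i-e_j$.
Group the vectors by the ordered pair $(\chi_i,\chi_j)$, and let
$Y^1,\dots,Y^4$ be the four sums. Since $L$ is the Laplacian with edge weights
$K_{vv'}$, its range contains $Z$ and every $Y^k$.

Each $Y^k$ is either supported on one side of the cut, or is nonnegative on one
side and nonpositive on the other. Hence $Y^k_iY^k_j\le0$ on every edge $ij$
that is not bad. If $b_i$ denotes the bad weight at $i$, then
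$(Y^k)^\top AY^k\le\sum_ib_i(Y_i^k)^2$. Also $Z^\top AZ=-2A_{uu'}\le0$.
Applying \eqref{eq:second} to $Z-Y^k$ gives
\begin{equation}\label{eq:star}
 2\,h\cdot Y^k\le\sum_ib_i(Y^k_i)^2+24\kappa\bigl(\cE(Z)+\cE(Y^k)\bigr).
\end{equation}
Multiply \eqref{eq:star} by $K_{uu'}$ and sum over $k$, $u$, and $u'$. The left
side becomes $2\Theta/\sqrt d$. We bound the three terms on the right.

First, $\sum_k|Y_i^k|\le d^{-1/2}(\one_{P_u}+K\one_{P_u})_i$. Both vectors in
the parentheses have entries in $[0,1]$, so
$\sum_k(Y_i^k)^2\le\frac2d(\one_{P_u}+K\one_{P_u})_i$. The sum of this bound
over $u$ is at most $4$. The first term therefore contributes at most
$4\sum_ib_i=8b$.

Second, $\sum_{u,u'}K_{uu'}(e_u-e_{u'})(e_u-e_{u'})^\top=2L$. Within a class,
$\tr(LL^+)$ is at most the size of the class. Hence
$\sum_{u,u'}K_{uu'}\cE(Z)\le2\sum_vp_v\le32$. This term occurs for four values
of $k$.

Third, consider any vector $Y=\sum_{v,v'}K_{vv'}c_{vv'}(e_v-e_{v'})$. By
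Cauchy--Schwarz,
\[
 \ip Yy^2\le2\ip y{Ly}\sum_{v,v'}p_vK_{vv'}c_{vv'}^2\qquad(y\in\R^V).
\]
Taking $y=L^+Y$ gives $\cE(Y)\le2\sum_{v,v'}p_vK_{vv'}c_{vv'}^2$. Thus
$\sum_k\cE(Y^k)\le\frac2d\sum_{v\in P_u}p_v$, and the sum of this bound over
$u$ is at most $32$.

The total is at most $8b+24\kappa(4\cdot32+32)$, as claimed.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:graded}]
Lemma~\ref{lem:time} gives the running time and the success probability of
Step 2. Suppose that this step succeeds and that the output has value less than
$3/4+\delta$. Lemmas~\ref{lem:stuck}--\ref{lem:curvature} and
\eqref{eq:params} then give $0.006\le0.00384+O(\eps^2)$. This is false for
sufficiently small $\eps$.
\end{proof}

\subsection{Reduction to graded instances}
It remains to normalize a general instance. Any loss must be a small fraction
of $\delta\OPT$, so we use the gradient of $Q$ to decide where the matroid can
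be split.

\begin{proof}[Completion of Theorem~\ref{thm:main}]
Delete edges of weight zero and edges whose endpoints are both loops of $M$. We
may assume that an edge remains. Its largest weight satisfies
$w_{\max}\le\OPT$. For a large absolute constant $C_0$, put
\[
 \Delta=\delta\OPT/C_0,\qquad \Delta_0=\delta w_{\max}/C_0\le\Delta .
\]
The algorithm constructs the candidates described below, extends them to bases
of $M$, and returns the best one. Suppose that the first two candidates have
value less than $\frac34\OPT+\Delta$. We show that a later one reaches this
value.

\emph{A subgraph that is almost fully covered.}
The first candidate is the rounding of a $\Delta_0$-maximizer $x$ of $Q$. Thus
$Q^\star\le\frac34\OPT+2\Delta$. For an optimal basis $O$, \eqref{eq:FQ} and
\eqref{eq:stable} give
$\sum_ew_e(s_e(x)-s_e(\one_O))^2=O(\Delta)$.

Keep the edges with $s_e(x)\ge1/2$ and $w_e\ge\Delta_0/n^2$. They differ from
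the edges covered by $O$ in weight $O(\Delta)$. Restrict the graph and the
matroid to the endpoints of the retained edges. From now on, $M,W,w_v,f,Q$
refer to this restricted instance, while $\OPT$ keeps its original meaning. The
restricted graph is $d$-sparse, and no set covers more in it than in the
original graph. Extending what remains of $O$ to a basis, again called $O$, we
have
\[
 W=\OPT\pm O(\Delta),\qquad f(O)\ge W-O(\Delta).
\]

\emph{A linear function that $O$ almost maximizes.}
The second candidate is the rounding of a $\Delta_0$-maximizer $x'$ of the new
function $Q$. Thus $Q^\star\le\frac34W+O(\Delta)$. By \eqref{eq:FQ} and
\eqref{eq:stable}, we have $w(H[O])=O(\Delta)$ and
\begin{equation}\label{eq:near1}
 \sum_ew_e(s_e(x')-1)^2=O(\Delta).
\end{equation}
For a vector $\gamma$, put
$\df(\gamma)=\max_{y\in B(M)}\gamma\cdot(y-\one_O)$. By concavity, the gradient
$\gamma'=\nabla Q(x')$ satisfies
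\[
 \df(\gamma')\le\Delta_0+Q(x')-Q(\one_O)=O(\Delta).
\]
Its coordinates are
$\gamma'_v=\frac12w_v-\frac12\sum_{e\ni v}w_e(s_e(x')-1)\in[0,w_v]$. If
$\gamma'_v<w_v/4$, Cauchy--Schwarz gives
$\sum_{e\ni v}w_e(s_e(x')-1)^2\ge w_v/4$. By \eqref{eq:near1}, such vertices
have total weighted degree $O(\Delta)$. The vector
$\gamma_v=\max(\gamma'_v,w_v/4)$ therefore has $\df(\gamma)=O(\Delta)$.

\emph{Splitting the matroid.}
For $a\in[1,2)$, let $q_v^a$ be the largest number $a2^j\le\gamma_v$ with
$j\in\mathbb Z$. Put $V_t=\{v:\gamma_v\ge t\}$ and
$\beta(t)=\rho(V_t)-|O\cap V_t|$. The greedy algorithm gives
\[
 \df(\gamma)=\int_0^\infty\beta(t)\,dt,\qquad
 \df(q^a)=\sum_{j\in\mathbb Z}a2^{j-1}\beta(a2^j).
\]
Hence $\int_1^2\df(q^a)\,da/a=\df(\gamma)/2$. The vector $q^a/a$ is constant on
each of at most $n+1$ intervals. Choose one rational $a$ from each interval.
For at least one choice, $q=q^a$ has $\df(q)\le\df(\gamma)=O(\Delta)$.

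The bases of maximum $q$-weight form a matroid $M_q$. It is the direct sum,
over the values $t$ of $q$, of the minors $(M|\{q\ge t\})/\{q>t\}$. Since
$w_v/8\le q_v\le w_v$, the numbers $p=8q$ grade the instance with matroid
$M_q$, once $p$ and $w$ are divided by $W$. After this division,
$\min_vp_v\ge\delta/(C_0n^4)$. The remaining candidates are the outputs of
Algorithm 1 on these graded instances.

Consider a choice with $\df(q)=O(\Delta)$. Starting from $O$, perform single
exchanges that increase the $q$-weight until a basis of $M_q$ is reached.
Distinct values of $q$ differ by a factor of at least two. An exchange that
removes $v$ therefore gains at least $q_v\ge w_v/8$ in $q$-weight, and it loses
at most $w_v$ in coverage. The final basis covers at least
$f(O)-8\df(q)\ge W-O(\Delta)$.

For large $C_0$, this is at least $(1-\delta)W$. With probability at least
$2/3$, Proposition~\ref{prop:graded} then supplies a candidate of value at
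least
\[
 \bigl(\tfrac34+\delta\bigr)W\ge\tfrac34\OPT+\delta\OPT-O(\Delta)
 \ge\tfrac34\OPT+\Delta .
\]
The theorem follows with $c=10^{-6}\eps^2/C_0$.
\end{proof}

\section{A matching family of rational linear matroids}\label{sec:hard}
We now bound the improvement that any efficient algorithm can obtain. The
auxiliary symbols in this section, including $\eps$, are independent of those
in Section~\ref{sec:main}.

A \emph{unique game} with alphabet $[k]$ is a bipartite multigraph whose edges
are called constraints. Each constraint $e=(a,b)$ carries a permutation $\pi_e$
of $[k]$. A labeling satisfies $e$ if $\pi_e$ maps the label of $a$ to the
label of $b$. The value of the game is the largest satisfiable fraction of
constraints. We use the following statement as a hypothesis.

\begin{quote}
\textbf{(UG)} For every $\eps_0>0$, there is a $k$ for which it is NP-hard to
distinguish unique games of value at least $1-\eps_0$ from those of value at
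most $\eps_0$.
\end{quote}
This is the unweighted form~\cite{KR08} of Khot's conjecture~\cite{Kho02}. A
proof of the conjecture is given in the preprint~\cite{UG26}.

\begin{theorem}[Optimality of the order $1/\sqrt d$]\label{thm:hard}
Assume \textup{(UG)} and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is an
absolute constant $C$ such that, for every fixed $d$, no randomized
polynomial-time algorithm attains the ratio $3/4+C/\sqrt d$ on simple
unweighted graphs of maximum degree at most $d$. This holds even when the
matroid is given by a rational matrix and is a direct sum of copies of one
matroid that depends only on $d$.
\end{theorem}

\subsection{A network that tests coordinate functions}
Let $\Omega=\{-1,1\}^k$, with the uniform measure. We identify each function on
$\Omega$ with its multilinear extension to $[-1,1]^k$. Fix a rational
$\eta\in(0,1)$. Draw $\omega\in\Omega$ uniformly. Obtain $x$ from $\omega$ by
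resampling each coordinate, independently with probability $\eta$, from the
uniform distribution on the interval $[-1,1]$.

Consider an undirected capacitated network whose nodes include $\Omega$. A
function $h:\Omega\to\R$ is \emph{routable} if some feasible flow has net
outflow $2^{-k}h(\omega)$ at each $\omega\in\Omega$ and is conserved elsewhere.
The network below routes every coordinate function. It prevents routable
functions from correlating with a noise-stable function whose partial
derivatives are all small.

\begin{lemma}\label{lem:network}
There is a finite network with rational capacities in which every function
$\omega\mapsto\omega_j$ is routable. Every routable $h$ satisfies $|h|\le1$,
$\E h=0$, and
\begin{equation}\label{eq:test}
 \E[h(\omega)u(\omega)]\le\E|u(\omega)-u(x)|
   +\eta^{-1}\E\|\nabla u(x)\|_\infty+5\eta
 \quad\text{for all }u:\Omega\to[-1,1].
\end{equation}
\end{lemma}
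\begin{proof}
Let $\cU$ be a finite set of rational functions $\Omega\to[-1,1]$ that is an
$\eta^2$-net in the supremum norm. Form a list $(u_\alpha)$ in which each member
of $\cU$ occurs $t=\lceil\eta^{-2}\rceil$ times. The additional nodes are the
sign vectors $y=(y_\alpha)$. Given $(\omega,x)$, draw $y$ from the product
distribution
\[
 \nu_x(y)=\prod_\alpha\frac{1+y_\alpha u_\alpha(x)}2 .
\]
Write $\nu_x^{-\alpha}(y)$ for this product with factor $\alpha$ omitted, and
let $\mathcal A_j$ be the event that coordinate $j$ was resampled.

Join each $\omega$ to each $y$, with capacity equal to their joint probability
$\Pr(\omega,y)$. Also join two sign vectors whenever they differ in a single
position $\alpha$. For such an edge with endpoint $y$, put
\[
 \phi_j=\frac{1-\eta}{2\eta}\,
   \E\bigl[\one_{\mathcal A_j}\,\partial_ju_\alpha(x)\,\nu_x^{-\alpha}(y)\bigr],
\]
and give it capacity $\max_j|\phi_j|$. All capacities are rational, because the
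integrands are polynomials with rational coefficients. The total capacity in
direction $\alpha$ is at most $\E\|\nabla u_\alpha(x)\|_\infty/(2\eta)$.

To route $\omega\mapsto\omega_j$, send $\omega_j\Pr(\omega,y)$ from $\omega$ to
$y$. The amount arriving at a fixed node $y$ is
\[
 \E[\omega_j\nu_x(y)]
 =\frac{1-\eta}2\,\E\bigl[\nu_x(y)|_{x_j=1}-\nu_x(y)|_{x_j=-1}\bigr]
 =\frac{1-\eta}\eta\,\E\bigl[\one_{\mathcal A_j}\,\partial_j\nu_x(y)\bigr].
\]
The last step is the fundamental theorem of calculus. Moreover,
$\partial_j\nu_x(y)=\frac12\sum_\alpha y_\alpha\,\partial_ju_\alpha(x)\,\nu_x^{-\alpha}(y)$.
Conservation at $y$ is therefore restored by sending $\phi_j$ along each edge
in direction $\alpha$, from the endpoint with $y_\alpha=1$ to the other.

Now let $h$ be routable. Conservation gives $\E h=0$. The total capacity at
$\omega$ is $2^{-k}$, so $|h|\le1$. For $u\in\cU$, give $\omega$ the potential
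$u(\omega)$. Give $y$ the potential $\bar y$, the average of its $t$ coordinates
that correspond to $u$. Then $\E[hu]$ is at most the sum, over edges, of
capacity times absolute potential difference. Hence
\[
 \E[hu]\le\E|u(\omega)-\bar y|+\eta^{-1}\E\|\nabla u(x)\|_\infty .
\]
Given $x$, the variable $\bar y$ has mean $u(x)$ and variance at most $\eta^2$.
This proves \eqref{eq:test} for $u\in\cU$, with last term $\eta$. Changing $u$
by at most $\eta^2$ on $\Omega$ changes its extension and each partial
derivative by at most $\eta^2$ on the cube. The additional error for a general
$u$ is thus at most $3\eta^2+\eta$.
\end{proof}

\subsection{The represented matroid}
Flow integrality turns the network into a matroid. Choose a positive integer
$\Lambda$ so that multiplying all capacities by $\Lambda2^k$ makes them
integral. We may take $\Lambda$ as large as we wish. Attach $2\Lambda$ unit
sources and $\Lambda$ unit sinks to each $\omega\in\Omega$. The sources form the
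ground set, and those attached to $\omega$ have \emph{type} $\omega$. A set of
sources is independent if it can be routed to the sinks in the scaled network.

This defines a gammoid $M_0$ of rank $\Lambda2^k$. Every gammoid is
representable over the rationals~\cite{Mas72}. A set with
$\Lambda(1+h(\omega))$ elements of each type $\omega$ is a basis exactly when
it saturates all the sinks, that is, exactly when $h$ is routable. Once
$k,\eta,\Lambda$ are fixed, a rational representation of $M_0$ is a fixed
matrix.

\subsection{The coverage distribution}
Given a unique game, take one copy of $M_0$ for each constraint $(a,b)$ and
assign the copy to $b$. Let $M$ be the direct sum of all copies. The
\emph{cloud} $(b,\omega)$ consists of the elements of type $\omega$ in the
copies assigned to $b$. For a constraint $e$, define $\omega^e$ by
$(\omega^e)_{\pi_e(j)}=\omega_j$.

Fix a rational $\eps\in(0,1/2)$ and put $\lambda=1-\eps$. Draw a pair of
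elements as follows.
\begin{enumerate}
\item Choose a uniform constraint $e=(a,b)$. Then choose a uniform constraint
$e'=(a,b')$ at $a$.
\item Choose $\omega\in\Omega$ uniformly. Given $\omega$, choose
$\omega'\in\Omega$ with independent coordinates of means $-\lambda\omega_j$.
\item Independently choose uniform elements of the clouds $(b,\omega^e)$ and
$(b',(\omega')^{e'})$.
\end{enumerate}
Each member of the pair is uniform on the ground set. Let
$\operatorname{cov}(S)$ be the probability that $S$ meets the pair. The next
lemma relates this probability to the value of the game.

\begin{lemma}\label{lem:game}
There are $\eta,\eps_0>0$, depending only on $\eps$, with the following
property. If the game has value at least $1-\eps_0$, some basis has
$\operatorname{cov}(S)\ge1-\eps$. If it has value at most $\eps_0$, every basis
has $\operatorname{cov}(S)\le3/4+\eps$.
\end{lemma}
\begin{proof}
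Take $\eps_0\le\eps/4$. Given a labeling of value at least $1-\eps_0$, select
each cloud $(b,\omega)$ for which $\omega$ equals $1$ at the label of $b$. This
is a basis, because coordinate functions are routable. The constraints $e$ and
$e'$ are both satisfied with probability at least $1-2\eps_0$. In that case,
the pair is missed with probability $\eps/4$. This proves the first claim.

For the second claim, let $S$ be any basis. It contains a fraction
$(1+h_b(\omega))/2$ of the cloud $(b,\omega)$, where $h_b$ is an average of
routable functions. Put $h_a(\omega)=\E_{e=(a,b)}h_b(\omega^e)$. The system of
inequalities \eqref{eq:test} is preserved by averaging and by permuting
coordinates. Thus $h_a$ satisfies it, has mean zero, and is bounded by one. In
terms of Fourier coefficients,
\begin{equation}\label{eq:fourier}
 \operatorname{cov}(S)
 =\frac34-\frac14\E_a\sum_{P\subseteq[k]}(-\lambda)^{|P|}\widehat h_a(P)^2
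 \le\frac34+\frac14\E_a\,\E[h_a\,T_\lambda h_a].
\end{equation}
Here the noise operator $T_\lambda$ multiplies the coefficient of $P$ by
$\lambda^{|P|}$.

For $h:\Omega\to[-1,1]$, put
$I_j(h)=\sum_{P\ni j}\lambda^{|P|}\widehat h(P)^2$. This quantity is convex in
$h$ and is at most one. Since $i\lambda^i\le1/\eps$ for all $i$, we have
$\sum_jI_j(h)\le1/\eps$.

We apply \eqref{eq:test} with $h=h_a$ and $u=T_\lambda h_a$. Draw
$\omega''\in\Omega$ with independent coordinates of means $x_j$. It is uniform
and $(1-\eta)$-correlated with $\omega$. Multilinearity and Jensen's inequality
give
\[
 \E(u(\omega)-u(x))^2\le\E(u(\omega)-u(\omega''))^2
 \le2\eta\sum_P|P|\lambda^{2|P|}\widehat h_a(P)^2\le2\eta/\eps .
\]
Let $q=1+1/\lambda>2$. The hypercontractive inequality states that
$\|T_{\sqrt\lambda}\phi\|_q\le\|\phi\|_2$ for every
$\phi:\Omega\to\R$~\cite{OD14}. It yields
$\|\partial_ju\|_q\le I_j(h_a)^{1/2}$. Therefore
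\[
 \E\|\nabla u(x)\|_\infty\le\E\|\nabla u(\omega'')\|_\infty
 \le\Bigl(\sum_jI_j(h_a)^{q/2}\Bigr)^{1/q}
 \le\eps^{-1/q}\max_jI_j(h_a)^{1/2-1/q}.
\]
Choose $\eta$ so that $\sqrt{2\eta/\eps}+5\eta\le\eps$. Then choose $\beta>0$
so that $\eta^{-1}\eps^{-1/q}\beta^{1/2-1/q}\le\eps$. Neither choice depends on
$k$. If $\max_jI_j(h_a)\le\beta$, then \eqref{eq:test} gives
$\E[h_aT_\lambda h_a]\le2\eps$.

Suppose that $\operatorname{cov}(S)>3/4+\eps$. By \eqref{eq:fourier}, with
probability at least $2\eps$ over $a$, some $j$ has $I_j(h_a)>\beta$. Give $a$
that label. By convexity, at least a $\beta/2$ fraction of the constraints
$e=(a,b)$ satisfy $I_{\pi_e(j)}(h_b)\ge\beta/2$. Each $b$ has at most
$2/(\beta\eps)$ labels $i$ with $I_i(h_b)\ge\beta/2$. Give $b$ a uniformly
random one, if any exists. The expected fraction of satisfied constraints is at
least $\eps^2\beta^2/2$. Taking $\eps_0$ smaller than this number completes the
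proof.
\end{proof}

\subsection{Reducing the degree}
Sampling from the coverage distribution produces the required graph. The
sampling error is the source of the term $1/\sqrt d$.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
By enlarging $C$, we may assume that $d$ exceeds any given absolute constant.
Apply Lemma~\ref{lem:game} with $\eps=1/d$. Take $k$ from (UG), and take
$\Lambda\ge d^2$. Let $n$ be the size of the ground set of $M$, and draw
$\lfloor dn/4\rfloor$ independent pairs.

Apply Hoeffding's inequality and a union bound over the $2^n$ subsets. With
probability at least $0.99$, every set $S$ meets a fraction
$\operatorname{cov}(S)\pm O(1/\sqrt d)$ of the sampled pairs.

Delete all loops, all repeated pairs, and all pairs with an endpoint that lies
in at least $d$ other pairs. Clouds have at least $2\Lambda$ elements, so a
given sample is a loop or is repeated with probability $O(d/\Lambda)$. The
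number of other samples containing a specified endpoint is binomial with mean
at most $d/2$. By Chebyshev's inequality, it reaches $d$ with probability at
most $2/d$. Markov's inequality shows that, with probability at least $0.99$,
only an $O(1/d)$ fraction of the samples is deleted.

The remaining graph is simple and has maximum degree at most $d$. In the two
cases of (UG), its optimal covered fraction is, respectively, at least
$1-O(1/\sqrt d)$ and at most $3/4+O(1/\sqrt d)$. For sufficiently large $C$, an
algorithm with ratio $3/4+C/\sqrt d$ distinguishes these cases with bounded
error. This would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proof}

\section{Numerical accuracy and running time}\label{sec:time}
The analysis uses only the approximate stopping conditions in Algorithm 1. We
verify that they can be reached with polynomially many oracle calls and bit
operations. To keep the parameters rational, one may round $d$ up to a perfect
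square, which changes $c$ by a factor of at most two. In this section,
``polynomial'' means polynomial in the input length and $1/\min_vp_v$.

\begin{lemma}\label{lem:time}
On every graded instance, Algorithm 1 can be implemented in polynomial time so
that Step 2 succeeds with probability at least $2/3$.
\end{lemma}
\begin{proof}
\emph{Smoothness.}
The covariance of $\eps g$ dominates $\eps^2I$. Hence the total variation
distance between $\theta+\eps g$ and $\theta'+\eps g$ is at most $1/\eps$ times
the Euclidean distance between $\theta$ and $\theta'$. Since $DR$ has norm at
most one, $K$ is a Lipschitz function of $\theta$ with a polynomial constant.
By \eqref{eq:fixed}, $\theta$ is a $(1/\tau)$-Lipschitz function of $z$.
Equation~\eqref{eq:hess} now shows that $\nabla J$ and $\nabla^2J$ have
polynomial global Lipschitz constants.

\emph{Derivatives.}
The conditional gradient method computes a rational point of $B(M)$ within any
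inverse-polynomial distance of a given projection. This also implements
Step 3. The vector $R(\theta+\eps g)$ has total variance at most $32\eps^2$.
Its mean can therefore be estimated from polynomially many samples, with
inverse-polynomial error and failure probability. Finite-precision samples
suffice because $R$ is Lipschitz.

The right side of \eqref{eq:fixed} is a contraction in $\theta$ with factor
$1-\tau$. Iterating it with sampled means computes $\theta$, and hence
$\nabla\Phi(z)$, to any inverse-polynomial accuracy at polynomially bounded
points $z$. This gives $\nabla J$. Finite differences of gradients give
$\nabla^2J$.

\emph{Ascent.}
Start at $(x^\star,\dots,x^\star)$. If the estimated gradient has norm greater
than $\eps^2/2$, take a short gradient step. Otherwise, if the estimated
Hessian has an eigenvalue greater than $1/2$, take a short step along a
corresponding eigenvector. Choose its sign so that the estimated linear term is
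nonnegative. If neither case applies, stop.

With suitable inverse-polynomial step lengths and estimation errors, Taylor's
theorem shows that each step increases $J$ by an inverse polynomial. The same
is true after the iterates are rounded to polynomially many bits. By
\eqref{eq:coercive}, the iterates stay bounded and $J\le O(1/\kappa)$. The
search therefore stops after polynomially many steps, at a tuple that satisfies
Step 2. A union bound controls all sampling failures. Imposing the step limit
keeps the running time polynomial even when a failure occurs.
\end{proof}

\section{Conclusion}
A bound on sparsity improves the approximation ratio for edge coverage under
every matroid, although the conditional semidefinite lift has its full
integrality gap at degree two. The improvement is $\Omega(1/\sqrt d)$. Given
the NP-hardness of Unique Games and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, it
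is also $O(1/\sqrt d)$.

Our constant $c$ is very small, and the results do not determine the exact
ratio for any fixed $d$. We also leave open whether the algorithm can be
derandomized, and whether the same order of improvement holds for cuts over the
bases of an arbitrary matroid.

\end{document}
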